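# Lower and upper bounds for the order of firm solutions in multiobjective linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the order of a local firm solution can be in a fractional program with $m$ objectives and affine data. For the Pareto cone this order is always one. For every pointed polyhedral ordering cone whose interior contains $\mathbb R^m_+\setminus\{0\}$, the worst-case order is $2^{\Theta(m)}$, and the lower bound needs no constraints. For smooth, positively curved cones with the same inclusion, it is $\Omega(m^3)$, and it is $\Theta(m^3)$ for an open dense set of them. Thus, for these two classes of cones, optimality conditions of a fixed order cannot settle even linear fractional problems when $m$ is large.

**Keywords** Multiobjective fractional programming · Firm solutions · Higher-order optimality conditions · Ordering cones · Sums of linear ratios · Łojasiewicz exponent

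**Mathematics Subject Classification** 90C32 · 90C29 · 90C46 · 14P10

## 1 Introduction

Khanh and Tung (2015) studied multiobjective fractional programs ordered by a general convex cone $C\subseteq\mathbb R^m$. They gave necessary conditions for weak solutions, with $C$ polyhedral at second order, and sufficient conditions for firm solutions of orders 1 and 2. Further second-order conditions, for the Pareto cone, are in Chen et al. (2024). Firm solutions of arbitrary order in vector optimization were studied by Jiménez (2002) and, for polyhedral cones, by Michalak and Studniarski (2018). When the data are affine and $C=\mathbb R^m_+$, however, first-order conditions are already exact, because linear ratios are pseudolinear (Chew and Choo 1984).

We ask which orders are needed when the data stay affine but the cone is enlarged, however slightly. Let $\kappa(C)$ be the largest order of a strict solution of a linear fractional program ordered by $C$, with any number of variables and constraints. We consider *dilations* of the Pareto cone, that is, pointed closed convex cones with $\mathbb R^m_+\setminus\{0\}\subseteq\operatorname{int}C$. Such cones underlie proper efficiency in the sense of Henig (1982). We prove the following.

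- For **every** polyhedral dilation and $m\ge6$,
$$2^{\lceil m/5\rceil}\le\kappa(C)\le16^m.$$
- For **every** round (smooth and positively curved) dilation and $m\ge32$, one has $\kappa(C)\ge(m/26)^3$.
- For an open dense set of round dilations and $m\ge 3$, one has $\kappa(C)\le8m^3$.

So polyhedral dilations, which might be expected to be the simplest ones, are exponentially worse than generic smooth ones. We know of no earlier bounds for $\kappa(C)$ for dilations.

The closest earlier work is that of Kollár (1999) on polynomial inequalities. We use his upper bound and the classical repeated-squaring chain in his Example 1. The difficulty here is to realize such a chain with linear ratios and a prescribed cone. Sum-of-ratios problems are known to be NP-hard (Freund and Jarre 2001), and Boţ et al. (2023) computed Kurdyka–Łojasiewicz exponents for some structured ones, but these results do not give large orders. Drusvyatskiy et al. (2016) obtain quadratic growth after a generic perturbation of a given problem, whereas we fix one generic cone and bound the order for all problems. For round cones we borrow the standard ideas of splitting, versal unfolding and jet transversality (Arnold et al. 1985).

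Section 2 fixes the notation. Section 3 constructs degenerate sums of linear ratios. Polyhedral cones are treated in Sect. 4 and round cones in Sect. 5.

## 2 Preliminaries

Let $m\ge3$, and let $C\subseteq\mathbb R^m$ be a pointed closed convex cone with nonempty interior. Consider

$$\min\ \varphi(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big)\quad\text{s.t.}\quad h(x)\in-K.\tag{P}$$

We call (P) *linear* if $x\in\mathbb R^n$, the maps $f_i,g_i,h$ are affine, and $K$ is a nonnegative orthant. The feasible set is denoted by $S$. All questions are local, so we only require $g_i(x_0)\neq0$ at the point $x_0$ under study.

We write $F\lesssim G$ if $F\le MG$ near the point considered, for some constant $M$, and $F\asymp G$ if also $G\lesssim F$. The componentwise product is denoted by $\circ$. Smooth means $C^\infty$.

**Definition 2.1** Let $x_0\in S$. Each condition below is required for all $x\in S\setminus\{x_0\}$ near $x_0$.

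(i) $x_0$ is a *local weak solution* if $\varphi(x)-\varphi(x_0)\notin-\operatorname{int}C$.

(ii) $x_0$ is a *strict solution* if $\varphi(x)-\varphi(x_0)\notin-C$.

(iii) $x_0$ is a *local firm solution of order* $k\in\mathbb N$ if $\operatorname{dist}(\varphi(x)-\varphi(x_0),-C)\gtrsim\|x-x_0\|^k$.

Item (iii) restates Definition 2.1(ii) of Khanh and Tung (2015). *The order* of a strict solution is the least $k$ for which (iii) holds, or $\infty$ if there is none. Then $\kappa(C)$ is the supremum of the orders of strict solutions of linear problems (P).

A *linear ratio* will mean a function $a/(1+b)$, where $a,b$ are linear forms. After translations and deletion of inactive constraints, we may assume in a linear problem that $x_0=0$, that $S$ is a polyhedral cone, and that $\varphi_i=a_i/(1+b_i)$. Put $a=(a_1,\dots,a_m)$ and $b=(b_1,\dots,b_m)$.

**Lemma 2.1** *If $0$ is a strict solution, then $\|\varphi(x)\|\asymp\|a(x)\|\asymp\|x\|$ on $S$. Moreover, $\kappa(\mathbb R^m_+)=1$.*

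*Proof* If $a(x)=0$, then $\varphi$ vanishes on the ray through $x$. Hence $a\ne0$ on $S\setminus\{0\}$, and homogeneity gives the first claim. For $C=\mathbb R^m_+$ we have $\operatorname{dist}(\varphi(x),-C)\asymp\max\{0,a_1(x),\dots,a_m(x)\}$. The right side is continuous, positively homogeneous, and positive on $S\setminus\{0\}$. □

Write $y=(y',y_m)\in\mathbb R^{m-1}\times\mathbb R$. By duality, $C$ is a dilation exactly when its positive polar cone is generated by $\Lambda\times\{1\}$, where $\Lambda\subseteq\operatorname{int}\mathbb R^{m-1}_+$ is a compact convex set with nonempty interior. Put

$$\sigma(y'):=\max_{\lambda\in\Lambda}\langle\lambda,y'\rangle,\qquad\Psi(y):=y_m+\sigma(y').$$

Then $-C=\{\Psi\le0\}$ and $-\operatorname{int}C=\{\Psi<0\}$. Since $\Psi$ is Lipschitz and $(y',y_m-\Psi(y))\in-C$,

$$\operatorname{dist}(y,-C)\asymp\max\{\Psi(y),0\}.\tag{1}$$

The dilation is polyhedral exactly when $\Lambda$ is a polytope.

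**Definition 2.2** A dilation is *round* if $\sigma$ is smooth on $\mathbb R^{m-1}\setminus\{0\}$ and $\ker\nabla^2\sigma(p)=\mathbb Rp$ for all $p\ne0$.

Restricting $\sigma$ to the unit sphere $\mathbb S\subseteq\mathbb R^{m-1}$ identifies the round dilations with an open subset $\mathcal R$ of $C^\infty(\mathbb S)$. We give them this topology.

## 3 Degenerate sums of linear ratios

The basic construction is a locally nonnegative sum of linear ratios that vanishes along a conic. We must be able to prescribe first derivatives of the summands, because the ordering cone will dictate them. Let

$$\Omega:=\{\rho\in\mathbb R^5\mid\rho_1>-\rho_2>0,\ \ \rho_3>-\rho_4>0,\ \ \rho_1+\rho_2+\rho_3+\rho_4>-\rho_5>0\}.$$

**Proposition 3.1** *There is a nonzero polynomial $\Pi$ with the following property. If $\rho\in\Omega$ and $\Pi(\rho)\ne0$, then there are linear ratios $R_1,\dots,R_5$ and a linear form $R_6$ on $\mathbb R^2$ such that $\partial_uR_i(0,0)=\rho_i$ for $i\le5$ and*

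$$\sum_{i=1}^6R_i(u,v)=U(u,v)\,\big(v-s(u)\big)^2,\qquad s(u)=\frac{u^2}{1-\theta u},\tag{2}$$

*where $\theta\in\mathbb R$, $U$ is analytic near the origin, and $U(0,0)>0$.*

*Proof* Put $\rho_6:=-\sum_{i\le5}\rho_i$. For $j=1,2,3$ put $\mu_j:=\rho_{2j-1}+\rho_{2j}$ and $\nu_j:=\rho_{2j-1}-\rho_{2j}$. On $\Omega$ we have

$$\nu_1>\mu_1>0,\qquad\nu_2>\mu_2>0,\qquad|\nu_3|<\mu_1+\mu_2=-\mu_3.\tag{3}$$

Define

$$\Pi:=\nu_3\prod_{\pm,\pm}(\nu_1\pm\nu_2\pm\nu_3)\prod_{j<k}(\mu_j\nu_k^2+\mu_k\nu_j^2).$$

This polynomial is nonzero because $\mu_1,\mu_2,\nu_1,\nu_2,\nu_3$ are coordinates on $\mathbb R^5$. Below, $\{j,k,l\}=\{1,2,3\}$.

*Step 1: parameters.* There is $d\in\mathbb R^3\setminus\{0\}$ with

$$\sum\nu_jd_j=0,\qquad\sum\mu_jd_j^2=0.\tag{4}$$

Indeed, for $d_3=1$ these equations describe a line and an ellipse. By (3), the point $d_1=d_2=-\nu_3/(\nu_1+\nu_2)$ of the line lies inside the ellipse.

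If $d_l=0$, then (4) gives $\mu_j\nu_k^2+\mu_k\nu_j^2=0$. If two of the squares $d_j^2$ agree, then all three agree, and one of the numbers $\nu_1\pm\nu_2\pm\nu_3$ vanishes. Since $\Pi(\rho)\ne0$, the squares $d_j^2$ are therefore positive and distinct.

Put $\beta_j:=1/\big((d_j^2-d_k^2)(d_j^2-d_l^2)\big)$. The vector $(\beta_j)$ spans the orthogonal complement of $(1,1,1)$ and $(d_j^2)$. The vectors $(\beta_j)$ and $(\beta_jd_j^2)$ span that of $(1,1,1)$. So there are $Q_0,Q_1,Q_2\in\mathbb R$ with

$$\mu_j=\beta_jQ_1,\qquad-\nu_jd_j=\beta_j(Q_2+Q_0d_j^2).\tag{5}$$

If $Q_0=0$, then $d$ is proportional to $(\mu_j/\nu_j)$, so $\sum\mu_j^3/\nu_j^2=0$. But (3) gives $\sum\mu_j^3/\nu_j^2<\sum\mu_j=0$. Hence $Q_0\neq0$. Replacing $d$ by $-d$ if necessary, we have $Q_0>0$.

*Step 2: denominators.* Let $e_1,e_2,e_3$ be the elementary symmetric functions of $d_1,d_2,d_3$. Put

$$g_j^+:=1+d_ju+(d_j^2+e_2)v,\qquad g_j^-:=1-d_ju,\qquad P:=v(1-e_1u)-u^2.$$

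Since $d_j^3+e_2d_j=e_1d_j^2+e_3$, we have $g_j^+g_j^-=D+d_j^2P$, where $D:=1+e_2v-e_3uv$. The second divided difference of $z\mapsto1/(D+zP)$ at the points $d_j^2$ is therefore

$$\sum_j\frac{\beta_j}{g_j^+g_j^-}=\frac{P^2}{\prod_jg_j^+g_j^-}.\tag{6}$$

*Step 3: numerators.* As $d_j^2+e_2=(d_j+d_k)(d_j+d_l)\ne0$, the functions $g_j^\pm$ have the unique common zero

$$V_j=\Big(\frac1{d_j},\ \frac{-2}{(d_j+d_k)(d_j+d_l)}\Big).$$

The affine function

$$X_j:=d_j+d_kd_lu+\tfrac12(d_1+d_2)(d_2+d_3)(d_3+d_1)v$$

vanishes at $V_k$ and $V_l$. So each of $X_1X_2$, $X_2X_3$, $X_3X_1$ vanishes at $V_1,V_2,V_3$. On the line $v=0$ the $X_j$ have the distinct zeros $-d_j^2/e_3$. Hence some linear combination $Q$ of the three products satisfies $Q(u,0)=Q_0+Q_1u+Q_2u^2$.

Using $g_j^+,g_j^-$ as affine coordinates centered at $V_j$, write $Q=A_jg_j^-+B_jg_j^+$ with $A_j,B_j$ affine. Dividing by $g_j^+g_j^-$ and subtracting the values at the origin gives

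$$\beta_j\Big(\frac Q{g_j^+g_j^-}-Q_0\Big)=R_{2j-1}+R_{2j},$$

where $R_{2j-1}$ and $R_{2j}$ are linear ratios with denominators $g_j^+$ and $g_j^-$. By (5), on $v=0$ the left side equals

$$\frac{\mu_ju-\nu_jd_ju^2}{1-d_j^2u^2}=\frac{\rho_{2j-1}u}{1+d_ju}+\frac{\rho_{2j}u}{1-d_ju}.$$

Uniqueness of partial fractions yields $\partial_uR_i(0,0)=\rho_i$. By (6) and $\sum\beta_j=0$, we have $\sum R_i=QP^2/\prod_jg_j^+g_j^-$.

*Step 4: change of chart.* Substitute $(u,v)/(1+d_3u)$ for $(u,v)$. A linear ratio $a/(1+b)$ becomes $a/(1+b+d_3u)$, with the same derivative at the origin. In particular $R_6$ becomes a linear form. Finally, $P$ becomes $\big(v(1-\theta u)-u^2\big)/(1+d_3u)^2$ with $\theta=d_1+d_2$. This gives (2) with $U(0,0)=Q_0$. □

**Example 3.1** An identity of the form (2), which can be checked directly, is

$$\begin{aligned}&\frac{8(u-2v)}{1+u-v}-\frac{8(u+v)}{1-u}+\frac{4u-5v}{1-2u+2v}-\frac{4u+v}{1+2u}+\frac{27v}{1-2v}+3v\\&\qquad=\frac{24(1+v)(2-v)\,(v+uv-u^2)^2}{(1+u-v)(1-u)(1-2u+2v)(1+2u)(1-2v)}.\end{aligned}$$

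**Lemma 3.1** *Let $G_j(u,v)=U_j(u,v)(v-s_j(u))^2$, $j=1,\dots,k$, be functions of the form (2). Put*

$$F(x):=\sum_{j=1}^kG_j(x_j,x_{j+1}),\qquad x\in\mathbb R^k,\quad x_{k+1}:=0.$$

*Then $F(x)\gtrsim\|x\|^{2^{k+1}}$. On the arc given by $x_1=\tau>0$ and $x_{j+1}=s_j(x_j)$ for $j<k$, one has $x_j=\tau^{2^{j-1}}(1+o(1))$ for $j\le k$, and $F\asymp\tau^{2^{k+1}}$.*

*Proof* Near $0$ we have $|x_{j+1}-s_j(x_j)|\lesssim F^{1/2}$, so $x_j^2\lesssim|x_{j+1}|+F^{1/2}$. Downward induction gives $|x_j|\lesssim F^{2^{j-k-2}}$, which proves the inequality. On the arc, the formula for $x_j$ follows by induction, and $F=G_k(x_k,0)\asymp x_k^4$. □

Thus an unconstrained sum of $5k+1$ linear ratios can have a strict local minimum of order $2^{k+1}$. The next proposition gives a lower order, but one that can be restored after any small smooth perturbation.

**Proposition 3.2** *Let $r\ge2$, $n=2r-1$, $N=r^2+r$ and $I=12r-10$. There is a family*

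$$F_c=\sum_{i=1}^I\frac{a_i^c}{1+b_i},\qquad c\in\mathbb R^{N-1},$$

*of sums of linear ratios on $\mathbb R^n$ with the following properties.*

(i) *The $a_i^c$ are affine in $c$, $\sum_ia_i^c=0$, and the $b_i$ span the dual of $\mathbb R^n$.*

(ii) *Let $H(x,c,\varepsilon)$ be smooth near the origin, with $H(0,c,\varepsilon)=0$ and $\nabla_xH(0,c,\varepsilon)=0$. For every small $\varepsilon>0$ there are $c=c(\varepsilon)$, tending to $0$ with $\varepsilon$, and a smooth curve $\chi$ with $\chi(0)=0$, such that near $x=0$*

$$F_c(x)+\varepsilon H(x,c,\varepsilon)\asymp\|\hat x-\chi(x_1)\|^2+x_1^N,\qquad\hat x:=(x_2,\dots,x_n).$$

*Proof* Fix a function $G$ of the form (2). Put $F_0:=\sum_{j=1}^{n-1}G(u_j,v_j)$, where

$$(u_j,v_j):=\begin{cases}(x_j,\ x_{j+1}),&j\in\{1,r\},\\(x_1+x_j,\ x_2+x_{j+1}),&1<j<r,\\(x_r+x_j,\ x_{r+1}+x_{j+1}),&r<j<n.\end{cases}$$

The $v_j$ are independent linear forms in $\hat x$, so $\nabla^2_{\hat x}F_0(0)$ is positive definite. The equations $v_j=s(u_j)$ define recursively a curve $x(\tau)$, with $x_1(\tau)=\tau$, on which $F_0$ and $\nabla F_0$ vanish. When $u\to0$ and $w=o(u)$, we have $s(u+w)-s(u)=2uw(1+o(1))$. So the coordinates of $x(\tau)$ vanish to the orders

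$$1,\ 2,\ \dots,\ r,\ 2r,\ 3r,\ \dots,\ r^2.$$

Each $l\in\{2,\dots,N\}$ is the sum of the orders of two coordinates $x_i,x_j$, possibly equal. The function

$$E_l:=x_i-\frac{x_i}{1+x_j}=\frac{x_ix_j}{1+x_j}$$

then vanishes to order exactly $l$ on the curve. Put $F_c:=F_0+\sum_{l=2}^Nc_lE_l$. Its denominators are $5(n-1)$ functions coming from $F_0$, the $n$ functions $1+x_j$, and $1$. There are $6n-4=I$ of them, and $\nabla F_c(0)=0$. This proves (i).

For (ii), the implicit function theorem solves $\nabla_{\hat x}(F_c+\varepsilon H)=0$ as $\hat x=\chi(x_1,c,\varepsilon)$, with $\chi(0,c,\varepsilon)=0$. Let $\Theta(x_1,c,\varepsilon)$ be the value of $F_c+\varepsilon H$ at this point. Taylor's formula gives

$$F_c+\varepsilon H-\Theta\asymp\|\hat x-\chi\|^2.$$

Moreover,

$$\Theta(\tau,c,\varepsilon)=O(\tau^2),\qquad\Theta(\tau,0,0)=0,\qquad\partial_{c_l}\Theta(\tau,0,0)=E_l(x(\tau)).$$

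Consider the vector of the Taylor coefficients of $\tau^2,\dots,\tau^N$ in $\Theta$. It vanishes at $(c,\varepsilon)=0$, where its Jacobian in $c$ is triangular and invertible. Hence there is $c(\varepsilon)\to0$ with $\Theta(\tau,c(\varepsilon),\varepsilon)=\varepsilon\tau^N+O(\tau^{N+1})$. Since $N$ is even, (ii) follows. □

## 4 Polyhedral ordering cones

**Theorem 4.1** (Lower bound) *Let $m\ge6$ and let $C$ be any polyhedral dilation. There is an unconstrained linear problem (P) with a strict solution of order exactly $2^{\lceil m/5\rceil}$.*

*Proof* Put $k:=\lceil m/5\rceil-1$, so that $5k\le m-1$. Divide the first $5k$ coordinates into $k$ blocks of five, and write $\lambda^j\in\mathbb R^5$ for the $j$th block of a vector $\lambda$. Let $V$ be the finite set of vertices of $\Lambda$.

Choose $p\in\mathbb R^5$ such that, for all $\lambda,\tilde\lambda\in V$ and all $j$,

- $\lambda^j\circ p\in\Omega$ and $\Pi(\lambda^j\circ p)\ne0$;
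- $\langle\lambda^j-\tilde\lambda^j,p\rangle\ne0$ whenever $\lambda^j\ne\tilde\lambda^j$.

Such a $p$ exists. The vertices are positive vectors, so the inclusions hold near $(1,-\eta,1,-\eta,-\eta)$ for small $\eta>0$. The other requirements exclude only a proper algebraic set.

Let $\bar\lambda\in V$ maximize $(\langle\lambda^1,p\rangle,\dots,\langle\lambda^k,p\rangle)$ lexicographically. Apply Proposition 3.1 with $\rho=\bar\lambda^j\circ p$ to obtain $R_1^j,\dots,R_6^j$, with sum $G_j$. For $x\in\mathbb R^k$ and $x_{k+1}:=0$, define

$$\varphi_i^j(x):=\frac{R_i^j(x_j,x_{j+1})}{\bar\lambda_i^j}\quad(i\le5,\ j\le k),\qquad\varphi_m(x):=\sum_{j=1}^kR_6^j(x_j,x_{j+1}).$$

Let the remaining components of $\varphi$ be zero. With $F$ as in Lemma 3.1,

$$\Psi(\varphi(x))\ge\varphi_m(x)+\sum_j\langle\bar\lambda^j,\varphi^j(x)\rangle=F(x)\gtrsim\|x\|^{2^{k+1}}.\tag{7}$$

On the arc of Lemma 3.1 we have $x_j>0$ and $x_{j+1}=o(x_j)$, so $\varphi^j(x)=x_j(p+o(1))$. Suppose that $\lambda\in V$ differs from $\bar\lambda$ in some block, and let $j$ be the first such block. Then $\langle\bar\lambda^j-\lambda^j,p\rangle>0$. Hence, for small $\tau>0$,

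$$\sum_l\langle\bar\lambda^l-\lambda^l,\varphi^l(x)\rangle=x_j\big(\langle\bar\lambda^j-\lambda^j,p\rangle+o(1)\big)>0.$$

So the first inequality in (7) is an equality on the arc, and there $\Psi(\varphi(x))\asymp\|x\|^{2^{k+1}}$. By (1), the order is $2^{k+1}$. □

**Corollary 4.1** *Let $C$ be as in Theorem 4.1 and $d=2^{\lceil m/5\rceil}$. There are a linear problem and a problem with polynomial data whose data have the same derivatives of all orders less than $d$ at $0$, such that $0$ is a local firm solution of the first and is not a local weak solution of the second.*

*Proof* In the problem just constructed, $g_m=1$ and $\Psi(\varphi(x))\le Mx_1^d$ on the arc, for some $M$. Replacing $f_m$ by $f_m-(M+1)x_1^d$ makes $\Psi(\varphi(x))$ negative there. □

Consider any optimality condition that is valid for polynomial data and uses only derivatives of order less than $d$ at the point. If it is sufficient, it cannot accept $0$ in the first problem. If it is necessary, it cannot reject $0$ in the second. The data differ by $o(\|x\|^2)$, so the same holds for conditions that use only the first- and second-order approximations of Khanh and Tung (2015).

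For the upper bound we use Theorem 4 of Kollár (1999). Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $e$ in $N$ variables, and suppose that $\Phi>0$ on a punctured neighborhood of $0$. Then $\Phi(z)\gtrsim\|z\|^{B(N-1)e^N}$, where $B(N-1)=\binom{N-1}{\lfloor(N-1)/2\rfloor}\le2^{N-1}$.

**Theorem 4.2** (Upper bound) *If $C$ is polyhedral, then $\kappa(C)\le16^m$.*

*Proof* Let $0$ be a strict solution. Describe $-C$ by finitely many inequalities $\langle\lambda_i,y\rangle\le0$, and the polyhedral cone $(a,b)(S)\subseteq\mathbb R^{2m}$ by finitely many inequalities $\ell_j\le0$, with $\ell_j$ linear. On $\mathbb R^m\times\mathbb R^m$ put

$$\Phi(y,\beta):=\max_{i,j}\{\langle\lambda_i,y\rangle,\ \ell_j(y+y\circ\beta,\beta)\}.$$

Suppose that $(y,\beta)$ is small and $\Phi(y,\beta)\le0$. Then $(y+y\circ\beta,\beta)=(a(x),b(x))$ for some $x\in S$, which is small by Lemma 2.1. Since $\varphi(x)=y\in-C$, we get $x=0$ and $(y,\beta)=0$.

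Kollár's theorem, with $N=2m$ and $e=2$, now gives $\Phi(y,\beta)\gtrsim\|(y,\beta)\|^{16^m}$. At $(y,\beta)=(\varphi(x),b(x))$ with $x\in S$, the terms $\ell_j$ are nonpositive. Hence

$$\operatorname{dist}(\varphi(x),-C)\gtrsim\Phi(\varphi(x),b(x))\gtrsim\|x\|^{16^m}.\qquad\square$$

The next example shows that the inclusion $\mathbb R^m_+\subsetneq C$ is not enough for an exponential lower bound, even if $C$ has a facet with a strictly positive normal.

**Example 4.1** Let $-C=\{\Psi\le0\}$, where $\Psi(y)=y_m+\sum_{i<m}\max\{y_i,0\}$. We claim that $\kappa(C)\le3$ for every $m$.

Let $0$ be a strict solution. After substituting $x/(1-b_m(x))$ for $x$, we may assume $b_m=0$. It suffices to work on a polyhedral subcone of $S$ on which each $a_i$ has a constant sign. Let $J$ be the set of indices $i<m$ with $a_i\ge0$ there. Then $\Psi(\varphi(x))=L(x)+Q(x)+E(x)$, where

$$L=a_m+\sum_Ja_i,\qquad Q=-\sum_Ja_ib_i,\qquad E=\sum_J\frac{a_ib_i^2}{1+b_i}\ge0.$$

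Expansion along rays shows that $L\ge0$ on the subcone, and that $Q\ge0$ where $L=0$. Splitting the generators of the subcone, write $x=x^0+x^1$ within it, with $L(x^0)=0$ and $\|x^1\|\lesssim L(x)$. Then $Q(x)\ge-O(\|x\|)L(x)$, so $L+Q\ge0$ near $0$.

Suppose that $\Psi(\varphi(x_k))=o(\|x_k\|^3)$, where $x_k\to0$ and $x_k/\|x_k\|\to v$. Then $L(v)=0$ and $\sum_Ja_i(v)b_i(v)^2=0$. Hence $a_i(v)b_i(v)=0$ for all $i\in J$, and $\Psi(\varphi(tv))=0$ for small $t>0$. This contradicts strictness.

## 5 Round ordering cones

### 5.1 The case of an arbitrary round dilation

We combine Proposition 3.2, which absorbs the curvature of $C$, with a chain that forces $x_1\approx t^r$.

**Theorem 5.1** (Lower bound) *Let $m\ge32$, let $C$ be any round dilation, and put $r=\lfloor(m+20)/26\rfloor$. There is a linear problem (P) with a strict solution of order exactly $r^3+r^2+1$. In particular, $\kappa(C)\ge(m/26)^3$.*

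*Proof* Take $n,N,I,a_i^c,b_i,F_c$ from Proposition 3.2. Put $J:=I+r-1$, so that $2J=26r-22\le m-2$.

*Step 1: a balanced direction.* For $\pi\in(0,\infty)^J$, define $p\in\mathbb R^{m-1}$ by $p_{2i}=-\pi_i$ for $i\le J$, all other coordinates being $1$. Since $\nabla\sigma$ takes its values in $\Lambda$, the continuous map

$$\pi\mapsto\big(\partial_{2i-1}\sigma(p)/\partial_{2i}\sigma(p)\big)_{i\le J}$$

sends some cube $[1/M,M]^J$ into itself. By Brouwer's theorem it has a fixed point. There,

$$q_i:=p_{2i-1}\,\partial_{2i-1}\sigma(p)=-p_{2i}\,\partial_{2i}\sigma(p)>0\qquad(i\le J).$$

For $W\in\mathbb R^{2J}\times\{0\}\subseteq\mathbb R^{m-1}$, Taylor's formula gives

$$\sigma(p+\varepsilon\,p\circ W)-\sigma(p)=\varepsilon\sum_{i\le J}q_i(W_{2i-1}-W_{2i})+\varepsilon^2E(W,\varepsilon),\tag{8}$$

where $E$ is smooth and $E=O(\|W\|^2)$. The quadratic form $E(\cdot,0)$ is positive definite. Indeed, $W_{m-1}=0$, so $p\circ W\in\mathbb Rp$ only if $W=0$.

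*Step 2: the problem.* The variables are $t\in\mathbb R$, $x,\alpha\in\mathbb R^n$ and $\xi_2,\dots,\xi_{r-1}\in\mathbb R$. We also write $\xi_1:=t$ and $\xi_r:=x_1$. The constraints say that every scalar variable other than $t$ has absolute value at most $\delta t$. Thus the norm of a feasible point is comparable to $t$. The constants $\varepsilon$, $c$ and $\delta$ are chosen below.

For $i\le I$ put

$$\varphi_{2i-1}:=p_{2i-1}\frac{t+b_i(\alpha)+\varepsilon a_i^c(\alpha)/q_i}{1+b_i(x)},\qquad\varphi_{2i}:=p_{2i}\frac{t+b_i(\alpha)}{1+b_i(x)}.$$

For $1\le j<r$ and $l\in\{2(I+j)-1,\,2(I+j)\}$ put

$$\varphi_l:=p_l\frac{t+\xi_{j+1}}{1+\xi_j}.$$

Finally, put $\varphi_l:=p_lt$ for $2J<l<m$, and $\varphi_m:=-\sigma(p)t$.

For $t>0$ introduce $\zeta:=(z,w)\in\mathbb R^n\times\mathbb R^{r-1}$ through

$$\alpha=t(x+\varepsilon z),\qquad\xi_{j+1}=t\big(\xi_j+\varepsilon w_j(1+\xi_j)\big)\quad(1\le j<r).\tag{9}$$

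Then $(\varphi_1,\dots,\varphi_{m-1})=t(p+\varepsilon\,p\circ W)$, where

$$W_{2i}=\frac{b_i(z)}{1+b_i(x)},\qquad W_{2i-1}=W_{2i}+\frac{a_i^c(x+\varepsilon z)}{q_i(1+b_i(x))}\qquad(i\le I),$$

and $W_{2(I+j)-1}=W_{2(I+j)}=w_j$. By (8),

$$\Psi(\varphi)=\varepsilon t\,\big(F_c(x)+\varepsilon H(x,\zeta,c,\varepsilon)\big),\qquad H:=\sum_{i\le I}\frac{a_i^c(z)}{1+b_i(x)}+E(W,\varepsilon).$$

*Step 3: choice of the constants.* The function $H$ is smooth near the origin. Since $\sum a_i^c=0$, both $H$ and its gradient in $(x,\zeta)$ vanish at $(x,\zeta)=0$, for all small $c,\varepsilon$. For $x=0$ and $\varepsilon=0$, the map $\zeta\mapsto W$ is linear and injective. So $\nabla_\zeta^2H$ is positive definite at the origin.

Solve $\nabla_\zeta H=0$ as $\zeta=\bar\zeta(x,c,\varepsilon)$, with $\bar\zeta(0,c,\varepsilon)=0$, and let $\bar H(x,c,\varepsilon)$ be the corresponding value of $H$. Then $H-\bar H\asymp\|\zeta-\bar\zeta\|^2$, and Proposition 3.2(ii) applies to $\bar H$. Fix a small $\varepsilon>0$ and $c=c(\varepsilon)$. For $(x,\zeta)$ in a neighborhood of $0$ we obtain

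$$\Psi(\varphi)\asymp t\,\big(\|\zeta-\bar\zeta(x)\|^2+\|\hat x-\chi(x_1)\|^2+x_1^N\big).\tag{10}$$

By (9), if $\delta>0$ is small enough, then every small nonzero feasible point has $(x,\zeta)$ in this neighborhood. Fix such a $\delta$.

*Step 4: the order.* Induction in (9) gives

$$\xi_j=t^j+O(t\|w\|)\qquad(2\le j\le r).\tag{11}$$

In particular $t^r\lesssim|x_1|+\|w\|$. So (10) yields $\Psi(\varphi)\gtrsim t\,\|(x,\zeta)\|^N\gtrsim t^{1+rN}$.

Conversely, put $x=(\tau,\chi(\tau))$ and $\zeta=\bar\zeta(x)$, so that $\zeta=O(|\tau|)$. Define $\alpha,\xi_2,\dots,\xi_r$ by (9), as smooth functions of $(t,\tau)$. The function $\xi_r$ vanishes for $t=0$. Hence the compatibility equation $\xi_r=\tau$ has a smooth solution $\tau(t)$ with $\tau(0)=0$, and (11) gives $\tau(t)=t^r(1+o(1))$. On the resulting arc all variables other than $t$ are $o(t)$, so the arc is feasible for small $t>0$. By (10), $\Psi(\varphi)\asymp t^{1+rN}$ on it.

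The order is therefore $1+rN=r^3+r^2+1$. Finally, $26^3r^2(r+1)\ge(m-5)^2(m+21)\ge m^3$. □

Corollary 4.1 holds for these cones too, with $d=r^3+r^2+1$. The proof is the same, with $t$ in place of $x_1$.

### 5.2 The case of a generic round dilation

We use the following facts on semialgebraic sets (Bochnak et al. 1998, Chap. 2).

- First-order formulas define semialgebraic sets.
- Dimension does not increase under semialgebraic maps or closure, and it is preserved by semialgebraic injections.
- The dimension of a semialgebraic family is at most that of its base plus the largest dimension of a fiber.
- A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

**Theorem 5.2** (Upper bound) *Let $m\ge3$. There is an open dense set of round dilations $C$ for which $\kappa(C)\le8m^3$.*

*Proof* Put $N:=4m^2+m$ and $d:=1+2N(m-1)\le8m^3$.

*Step 1: the exceptional jets.* Let $Z_\delta:=\{z\in\mathbb R^{2m}_+\mid\sum z_j\le\delta\}$. Consider the triples $\pi=(A,B,\delta)$ with $A,B\in\mathbb R^{m\times2m}$, $\delta>0$ and $|(Bz)_i|\le1/2$ on $Z_\delta$ for all $i$. They form a semialgebraic set of dimension $4m^2+1$. Put

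$$\varphi_\pi(z):=\big((Az)_i/(1+(Bz)_i)\big)_{i\le m}.$$

Given $\pi$, a point $\omega\in\mathbb S$, a function $f$ defined on $\mathbb S$, and $\varrho>0$, put

$$\psi_f(\varrho):=\inf\Big\{\frac{y_m}{\|y'\|}+f\Big(\frac{y'}{\|y'\|}\Big)\ \Big|\ y\in\varphi_\pi(Z_\delta),\ y'\ne0,\ \Big\|\frac{y'}{\|y'\|}-\omega\Big\|^2=\varrho\Big\},$$

with $\inf\emptyset=+\infty$.

Let $\mathcal P$ be the space of polynomials of degree at most $2N$ on $\mathbb R^{m-1}$. For $f\in\mathcal P$, call $(\pi,\omega,f)$ *flat* if $\psi_f(\varrho)$ is finite for small $\varrho>0$ and $\psi_f(\varrho)=o(\varrho^N)$. The flat triples form a semialgebraic set.

Adding $\sum_{k=1}^Nc_k\|\cdot-\omega\|^{2k}$ to $f$ adds $\sum c_k\varrho^k$ to $\psi_f$. So, for fixed $(\pi,\omega)$, each coset of this $N$-dimensional subspace of $\mathcal P$ contains at most one $f$ giving a flat triple. These $f$ therefore form a set of dimension at most $\dim\mathcal P-N$. Let $\mathcal Z\subseteq\mathbb S\times\mathcal P$ be the closure of the projection of the set of flat triples. Then

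$$\dim\mathcal Z\le(4m^2+1)+(m-2)+\dim\mathcal P-N=\dim\mathcal P-1.$$

*Step 2: the good cones.* Let $T_\omega$ denote the Taylor polynomial of degree $2N$ at $\omega$. Call $\sigma\in\mathcal R$ *good* if $\sigma|_{\mathbb S}$ has a smooth extension $\tilde\sigma$ to a neighborhood of $\mathbb S$ such that $(\omega,T_\omega\tilde\sigma)\notin\mathcal Z$ for all $\omega\in\mathbb S$.

This condition is open. Indeed, $\mathcal Z$ is closed and $\mathbb S$ is compact, so for $\sigma_1$ near $\sigma$ the extension $\tilde\sigma+\sigma_1-\sigma$ works.

It is also dense. For any $\sigma\in\mathcal R$, the set $\{f-T_\omega\sigma\mid(\omega,f)\in\mathcal Z\}$ is a smooth image of a semialgebraic set of dimension less than $\dim\mathcal P$. So it has measure zero in $\mathcal P$. For small $g\in\mathcal P$ outside it, $(\sigma+g)|_{\mathbb S}$ is good.

*Step 3: reduction.* Let $\sigma$ be good. Suppose that $0$ is a strict solution of a linear problem and has order greater than $d$. By (1) and Lemma 2.1, there are $x_k\in S\setminus\{0\}$ with $x_k\to0$ such that $y_k:=\varphi(x_k)$ satisfies

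$$0<\Psi(y_k)=o(\|y_k\|^d).\tag{12}$$

By Carathéodory's theorem, after passing to a subsequence, all the points $(a(x_k),b(x_k))$ lie in one cone generated by linearly independent vectors of $(a,b)(S)$. List these vectors, with repetitions if necessary, as the $2m$ columns of $\binom AB$. Then $\|(Az,Bz)\|\asymp\|z\|$ on $\mathbb R^{2m}_+$. By Lemma 2.1 and strictness, a small $\delta$ gives a triple $\pi=(A,B,\delta)$ with

$$\Psi(\varphi_\pi(z))>0\qquad(z\in Z_\delta\setminus\{0\}).\tag{13}$$

Moreover, $y_k\in\varphi_\pi(Z_\delta)$ for large $k$.

By (12), $t_k:=\|y_k'\|\asymp\|y_k\|$. After passing to a further subsequence, $w_k:=y_k/t_k\to p$, where $\|p'\|=1$ and $\Psi(p)=0$.

*Step 4: distance from the limit direction.* For $s>0$ put

$$v(s):=\min_{z\in Z_\delta}\max_i\big|(Az)_i-sp_i(1+(Bz)_i)\big|.$$

If $v(s)=0$, then $\varphi_\pi(z)=sp$ for some $z\in Z_\delta\setminus\{0\}$, contrary to (13). So $v(s)>0$.

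The number $v(s)$ is the value of a linear program in the variables $(z,v)$, and it is attained at a vertex. The augmented constraint matrix has the form $M_0+sM_1$ with $\operatorname{rank}M_1\le m$. So its minors are polynomials in $s$ of degree at most $m$. By Cramer's rule, $v(s)$ is the absolute value of a quotient of two of these finitely many polynomials. The numerator is nonzero and the denominator is bounded as $s\downarrow0$. Hence $v(s)\gtrsim s^m$. Since $\|y_k-t_kp\|\gtrsim v(t_k)$, we obtain

$$\|w_k-p\|\gtrsim t_k^{m-1}.\tag{14}$$

*Step 5: conclusion.* Take $\omega=p'$ and $f=T_\omega\tilde\sigma$. The triple $(\pi,\omega,f)$ is not flat and $\psi_f$ is semialgebraic, so $|\psi_f(\varrho)|\gtrsim\varrho^N$ for small $\varrho>0$. At the points of $\mathbb S$ entering the infimum, $|\sigma-f|=O(\varrho^{N+1/2})$. Also $\psi_\sigma\ge0$ by (13). It follows that $\psi_\sigma(\varrho)\gtrsim\varrho^N$. Therefore

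$$\Psi(w_k)\gtrsim\|w_k'-p'\|^{2N},$$

which holds trivially if $w_k'=p'$.

The last coordinate of $w_k-p$ is $\Psi(w_k)-\sigma(w_k')+\sigma(p')$. So $\|w_k-p\|\lesssim\Psi(w_k)^{1/(2N)}$. With (14), this gives

$$\Psi(y_k)=t_k\Psi(w_k)\gtrsim t_k^{1+2N(m-1)}=t_k^d,$$

which contradicts (12). □

## 6 Conclusion

For linear fractional programs, the order of the optimality conditions that are needed depends strongly on the ordering cone. The worst-case order of a strict solution is $1$ for the Pareto cone, $2^{\Theta(m)}$ for each of its polyhedral dilations, and $\Theta(m^3)$ for a generic round dilation. The lower bounds hold however close the dilation is to the Pareto cone. They show that the gap between the necessary and the sufficient conditions of Khanh and Tung (2015) cannot be closed by passing to any fixed higher order, even at firm solutions of problems with affine data. We have not determined the base of the exponential rate, and the cubic upper bound is proved only for an open dense set of round dilations.
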